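\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}

\DeclareMathOperator{\GHZ}{GHZ}
\newcommand{\slto}{\xrightarrow{\mathrm{SLOCC}}}
\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bi}{\mathbf{i}}

\title{A short proof of the minimum-cut rate for SLOCC distillation from Greenberger-Horne-Zeilinger shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a product of Greenberger-Horne-Zeilinger (GHZ) states placed on the edges of a finite hypergraph. Vrana and Christandl proved that the optimal asymptotic rate at which SLOCC transformations turn it into GHZ states of all the parties is the minimum cut of the hypergraph. We give a short proof of this theorem from Menger's theorem, elementary linear algebra and the pigeonhole principle. It uses neither orthogonal representations of graphs nor degenerations of tensors.
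\end{abstract}

\section{Introduction}\label{sec:intro}

Restriction of tensors, a basic notion of algebraic complexity theory, coincides with the conversion of pure states by stochastic local operations and classical communication (SLOCC) \cite{CDS}. In this language, Strassen's formula for the asymptotic subrank of matrix multiplication \cite[Theorem 6.6]{Strassen} says that a triangle of Einstein-Podolsky-Rosen (EPR) pairs is asymptotically worth two GHZ states. Vrana and Christandl \cite{VC} extended it from the triangle to all hypergraphs, and the purpose of this note is to simplify the proof of their theorem. Throughout, there are $k\ge2$ parties, states are nonzero unnormalized complex tensors, $[n]=\{1,\ldots,n\}$, and logarithms are to base $2$.

\begin{defn}
For $k$-party states $\psi$ and $\phi$, the notation $\psi\slto\phi$ means that $\phi=(A_1\otimes\cdots\otimes A_k)\psi$ for some linear maps $A_1,\ldots,A_k$. The asymptotic conversion rate is
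\begin{equation}
\omega(\psi,\phi)=\lim_{N\to\infty}\frac1N\inf\left\{M\in\mathbb{N}:\psi^{\otimes M}\slto\phi^{\otimes N}\right\}.
\end{equation}
\end{defn}
Conversions can be run in parallel, so the limit equals the infimum of $M/N$ over all conversions $\psi^{\otimes M}\slto\phi^{\otimes N}$ with $N\ge1$.

The idea can already be seen on the triangle, whose tensor powers have the form $\sum_{a,b,c}\ket{ab}\ket{ac}\ket{bc}$. Strassen keeps the terms that solve a linear equation in $a,b,c$, using a quadratic polynomial that splits into parts known to the individual parties. We will build the polynomial first and let it determine the equation. Give party $1$ two additional numbers $x_1,x_2$, and put
\begin{equation}
\begin{split}
F_2&=(x_1-a)^2+(x_2-b)^2+(b-c)^2,\\
F_3&=(x_1-a)^2+(a-c)^2+(x_2-b)^2.
\end{split}
\end{equation}
Each square can be evaluated by a single party. Minimizing $F_j$ over $a,b,c$ carries $x_1$ and $x_2$ to party $j$ along two edge-disjoint paths. The two routings disagree about $c$, but the minimum of $F_2+F_3$ serves both receivers. It is attained at
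\begin{equation}
a=\frac{5x_1+x_2}{6},\qquad c=\frac{x_1+x_2}{2},\qquad b=\frac{x_1+5x_2}{6},
\end{equation}
and any two of these numbers determine $x_1$ and $x_2$. The minimizing terms therefore form a GHZ state. This construction needs nothing from the triangle except the disjoint paths, which in general are supplied by edge-connectivity.

\begin{defn}
Let $H$ be a hypergraph on the vertex set $[k]$ with a finite set $E$ of nonempty edges, parallel edges being allowed. Write $E_j$ for the set of edges containing $j$, and $i_{E_j}=(i_e)_{e\in E_j}$ for the corresponding part of a tuple $i=(i_e)_{e\in E}$. Placing an $r$-level GHZ state on every edge gives
\begin{equation}
\GHZ^H_r=\sum_{i\in R^E}\ket{i_{E_1}}\ket{i_{E_2}}\cdots\ket{i_{E_k}},
\end{equation}
where $R$ is any set of $r$ labels. We abbreviate $\GHZ^H=\GHZ^H_2$, and write $\GHZ=\ket{0\ldots0}+\ket{1\ldots1}$ for the two-level state of all $k$ parties.

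A path from $u$ to $v$ is a sequence of distinct edges, the first containing $u$ and the last containing $v$, in which consecutive edges intersect. The edge-connectivity $\lambda(H)$ is the least number of edges whose deletion leaves some two distinct vertices without a path between them.
\end{defn}

\begin{thm}[Vrana and Christandl \cite{VC}]\label{thm:main}
For every such hypergraph $H$, with the convention $1/0=\infty$,
\begin{equation}
\omega(\GHZ^H,\GHZ)=\frac{1}{\lambda(H)}.
\end{equation}
\end{thm}

The inequality $\ge$ is the usual rank bound. Some bipartition of the parties is crossed by only $\lambda(H)$ edges. Across it, $M$ copies of $\GHZ^H$ have rank $2^{M\lambda(H)}$ and $N$ copies of $\GHZ$ have rank $2^N$. Local maps do not increase rank, so a conversion requires $M\lambda(H)\ge N$. This also settles the case $\lambda(H)=0$.

The proof of the opposite inequality in \cite{VC} rests on the theorem of Lov\'asz, Saks and Schrijver on general-position orthogonal representations \cite{LSS1,LSS2} (see \cite{GT} for another proof of that theorem). The real representation is perturbed to a rational one, an averaging argument finds a linear system with many integer solutions, and the resulting degeneration is turned into an asymptotic conversion by a further quoted theorem. The recent treatment of weighted graphs in \cite[Appendix B]{Zhou} also goes through \cite{LSS1,LSS2}, and we know of no earlier proof of Theorem \ref{thm:main} that avoids them. The argument below needs none of these four steps. Beyond elementary facts it quotes only Menger's theorem.

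The individual tools are not new. Quadratic weights split among the parties come from \cite{Strassen,VC}. Minimizing a generic quadratic energy, and proving nondegeneracy by specializing to disjoint paths, is the rubber band method of Linial, Lov\'asz and Wigderson \cite{LLW}. A similar product of determinants, one for each receiver, appears in network coding \cite{KM}. In rigidity theory, Connelly, Gortler and Theran \cite[Section 4.4]{CGT} observed that rubber bands can replace orthogonal representations when the graph contains a large enough clique. Our observation is that in the distillation problem the variables of one party can always play the role of this clique. Finally, fixing the local weights by pigeonhole goes back to Behrend \cite{Behrend}, and is used for tensors in \cite[Lemma 5.1]{AVW}.

\section{Proof of main result}\label{sec:proof}

We work with the edge variables $i=(i_e)_{e\in E}$ and $d\ge1$ auxiliary variables $x=(x_1,\ldots,x_d)$. Party $j$ \emph{sees} the variables $i_{E_j}$, and party $1$ sees $x$ as well. A quadratic form $Q(x,i)$ is called \emph{local} if
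\begin{equation}
Q=q_1+q_2+\cdots+q_k,
\end{equation}
where each $q_j$ is a quadratic form with integer coefficients that involves only variables seen by party $j$. We first show that the parties can select the minimum points of such a form at a negligible cost.

\begin{thm}\label{thm:select}
Let $Q$ be a local form and $L$ a rational $E\times d$ matrix such that
\begin{itemize}
\item[(a)] for every $x\in\mathbb{R}^d$, the function $i\mapsto Q(x,i)$ on $\mathbb{R}^E$ attains its minimum at $i=Lx$ and nowhere else;
\item[(b)] for $j=2,\ldots,k$, the map $x\mapsto(Lx)_{E_j}$ is injective.
\end{itemize}
Then $\omega(\GHZ^H,\GHZ)\le1/d$.
\end{thm}
\begin{proof}
Replacing $Q(x,i)$ by $Q(Dx,i)$ and $L$ by $DL$, where $D$ is a common denominator, we may assume that $L$ has integer entries. Fix $n\ge2$ and let $X=[n]^d$. For an integer $C$ depending only on $L$, all entries of the vectors $Lx$ with $x\in X$ lie in $R=\{-Cn,\ldots,Cn\}$.

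Take $m$ copies of $\GHZ^H_{2Cn+1}$ with label set $R$, and let party $1$ attach the local state $\sum_{x\in X}\ket{x}$ to each copy. This gives
\begin{equation}\label{eq:start}
\sum_{\bx\in X^m}\ \sum_{\bi\in(R^E)^m}\ket{\bx,\bi_{E_1}}\ket{\bi_{E_2}}\cdots\ket{\bi_{E_k}}.
\end{equation}
Apply $L$ to sequences copy by copy, and extend $Q$ and the $q_j$ by summing over the $m$ copies. Properties (a) and (b) then hold for sequences too.

On the terms of \eqref{eq:start}, each $q_j$ takes integer values in $[-Km,Km]$, for some $K$ independent of $m$. By the pigeonhole principle there are integers $c_1,\ldots,c_k$ for which the set
\begin{equation}
Y=\{\bx\in X^m: q_j(\bx,L\bx)=c_j\text{ for all }j\in[k]\}
\end{equation}
has at least $n^{dm}/(2Km+1)^k$ elements.

Now every party $j$ projects onto the span of its basis vectors with $q_j=c_j$, and party $1$ also requires $\bx\in Y$. The terms $(\bx,L\bx)$ with $\bx\in Y$ occur in \eqref{eq:start} and survive. Conversely, if $(\bx,\bi)$ survives, then $\bx\in Y$ and
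\begin{equation}
Q(\bx,\bi)=c_1+\cdots+c_k=Q(\bx,L\bx),
\end{equation}
so $\bi=L\bx$ by (a). The state has thus become
\begin{equation}\label{eq:end}
\sum_{\bx\in Y}\ket{\bx,(L\bx)_{E_1}}\ket{(L\bx)_{E_2}}\cdots\ket{(L\bx)_{E_k}}.
\end{equation}
By (b), distinct terms have distinct labels at every party, so this is a $|Y|$-level GHZ state.

Discarding surplus levels, we obtain $\lfloor\log|Y|\rfloor$ copies of $\GHZ$ from $\lceil m\log(2Cn+1)\rceil$ copies of $\GHZ^H$. Hence, for large $m$,
\begin{equation}
\omega(\GHZ^H,\GHZ)\le\frac{m\log(2Cn+1)+1}{dm\log n-k\log(2Km+1)-1}.
\end{equation}
Let first $m\to\infty$ and then $n\to\infty$.
\end{proof}

To finish the proof of Theorem \ref{thm:main}, it remains to find $Q$ and $L$ with $d=\lambda(H)$. We use Menger's theorem in its standard form \cite[Theorem 3.3.1]{Diestel}: if $U$ and $W$ are sets of vertices of a finite graph, and no set of fewer than $d$ vertices meets every $U$--$W$ path, then there are $d$ pairwise vertex-disjoint $U$--$W$ paths. (A single vertex of $U\cap W$ counts as such a path.) Apply it with $U=E_1$ and $W=E_j$ to the graph on $E$ in which intersecting edges are adjacent. It shows that for each $j\ne1$ there are $\lambda(H)$ edge-disjoint paths from $1$ to $j$ in $H$.

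\begin{thm}\label{thm:form}
If $d=\lambda(H)\ge1$, then there are a local form $Q$ and a rational $E\times d$ matrix $L$ satisfying (a) and (b).
\end{thm}
\begin{proof}
For each $j=2,\ldots,k$ choose $d$ edge-disjoint paths from $1$ to $j$, and let $F_j(x,i)$ be the sum over $e\in E$ of
\begin{equation}
\begin{cases}
(i_e-x_s)^2&\text{if $e$ is the first edge of the $s$th path,}\\
(i_e-i_f)^2&\text{if $e$ directly follows $f$ on one of the paths,}\\
i_e^2&\text{if $e$ is on none of the paths.}
\end{cases}
\end{equation}
For every square there is a party who sees all its variables, so $F_j$ is local. For a given $x$, the nonnegative function $F_j(x,\cdot)$ has exactly one zero, namely $i_e=x_s$ along the $s$th path and $i_e=0$ off the paths. In particular, $F_j(0,\cdot)$ is positive definite.

For $t=(t_2,\ldots,t_k)$ write
\begin{equation}
Q_t(x,i)=\sum_{j=2}^kt_jF_j(x,i)=i^{\top}A_t\,i-2\,i^{\top}B_t\,x+Q_t(x,0),
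\end{equation}
where $A_t$ is symmetric and the entries of $A_t$ and $B_t$ are linear in $t$ with rational coefficients. If the $t_j$ are nonnegative and not all zero, then $A_t$ is positive definite. Completing the square then shows that (a) holds for $Q_t$ and $L_t=A_t^{-1}B_t$.

The last edges of the $d$ paths to $j$ belong to $E_j$. Let $M_j(t)$ be the $d\times d$ matrix formed by the corresponding rows of $L_t$, in the order of the paths. By Cramer's rule,
\begin{equation}
p_j(t)=(\det A_t)^d\det M_j(t)
\end{equation}
is a polynomial in $t$. When $t_j=1$ and the other weights vanish, $Q_t=F_j$ and $L_tx$ is the zero described above, so $M_j(t)$ is the identity matrix. Thus no $p_j$ is the zero polynomial, and the product $p_2\cdots p_k$ is nonzero at some $t$ with positive integer entries. For this $t$ the form $Q_t$ is local, $L_t$ is rational, and every $M_j(t)$ is invertible, which gives (b).
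\end{proof}

\section{Discussion}

Since the proof has one form $F_j$ for each receiver, it also applies when the target is a state $\GHZ_T$ shared only by a set $T$ of at least two parties. Let $\lambda_T(H)$ be the least number of edges whose deletion separates some two members of $T$. Number the parties so that $1\in T$, take $d=\lambda_T(H)$, and use $F_j$ only for $j\in T\setminus\{1\}$. Then (a) holds, and (b) holds for these $j$. In \eqref{eq:end} the parties outside $T$ map all their basis vectors to $\ket{0}$, which leaves a $|Y|$-level GHZ state on $T$. Together with the rank bound, which also covers $\lambda_T(H)=0$, this gives
\begin{equation}
\omega(\GHZ^H,\GHZ_T)=\frac{1}{\lambda_T(H)}.
\end{equation}
The case $|T|=2$ is in \cite[Section 3]{VC}. For graphs, the formula is derived in \cite[Proposition 1(a)]{TL} from Theorem \ref{thm:main} and Mader's splitting theorem.

The weighted version mentioned in \cite{VC} follows by rounding. Suppose that edge $e$ carries $r_e$ levels, and let $w>0$ be the minimum cut for the weights $\log r_e$. From $N$ copies one gets $\lfloor N\log r_e\rfloor$ two-level states on each edge $e$, and these form a hypergraph of edge-connectivity at least $Nw-|E|$. Theorem \ref{thm:main} with $N\to\infty$ gives $w$ GHZ states per copy, matching the rank bound.

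Finally, the set $Y$ has a classical use. Alon, Efremenko and Sudakov \cite{AES} study the total communication that players on the vertices of a connected graph $G$ need to decide deterministically whether their inputs are all equal. They show that the asymptotic cost per input bit is at least the minimum total weight $fc(G)$ of a nonnegative edge weighting in which every cut has weight at least $1$, and ask whether this is tight. To see that it is, scale a rational optimal weighting to a multigraph $H$ with $|E|/\lambda(H)=fc(G)$, and identify the inputs with elements $\bx^{(1)},\ldots,\bx^{(k)}$ of $Y$. On each edge $e=uv$ of $H$, player $u$ sends $(L\bx^{(u)})_e$ and player $v$ compares it with $(L\bx^{(v)})_e$. Equal inputs pass all comparisons. Conversely, if all comparisons succeed, the messages form a tuple $\bi$ with $\bi_{E_j}=(L\bx^{(j)})_{E_j}$ for every $j$. Then $(\bx^{(1)},\bi)$ survives the projections, so $\bi=L\bx^{(1)}$, and all inputs are equal by (b). The protocol handles inputs of $\lfloor\log|Y|\rfloor$ bits with $|E|\,m\log(2Cn+1)+O(1)$ bits of communication, and the ratio tends to $fc(G)$ as $m\to\infty$ and then $n\to\infty$.

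\end{document}
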